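# Asymptotic Equivalence of Gradient, Proximal and Accelerated Schemes with Comparable Exterior Penalizations

Claude

*Autonomous unpublished manuscript*

**Abstract** Diagonal penalization methods for hierarchical convex minimization in Hilbert spaces are known, in general, to converge only weakly. We prove that their strong convergence does not depend on the method, provided the penalization parameter grows at most polynomially in the natural time of the dynamics and a summability condition of Attouch–Czarnecki type holds. Under these assumptions and suitable step size rules, the multiscale gradient flow and its explicit, proximal, forward–backward and accelerated versions (with damping parameter larger than 3) shadow one another in norm. This remains true when the penalty functions and parameters of the two methods agree only up to bounded factors. Counterexamples show that neither the summability condition nor the bound on the damping can be removed. Without momentum, and for nondecreasing unbounded parameters, we obtain equivalence with the flow without the growth and summability conditions. We also deduce that, for finitely many intersecting closed convex sets, cyclic projections converge in norm from every point if and only if averaged projections do.

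**Keywords** Hierarchical minimization · Exterior penalization · Strong convergence · Asymptotic equivalence · Accelerated methods

## 1 Introduction

We study the minimization of a convex function $\Phi$ over the set of minimizers of a convex function $\Psi$, by methods that take one descent step on $\Phi+\beta\Psi$ for each value of $\beta$.

Attouch and Czarnecki [1] introduced the continuous model. Implicit and forward–backward discretizations were analyzed in [2, 3], the explicit *diagonal gradient scheme* by Peypouquet [4], and accelerated versions in [5, 6]. Each method has its own convergence proof, which gives weak convergence and needs an extra assumption, such as strong convexity, to give more. The relative merits of explicit and implicit steps are discussed in [4], and a parallel between the estimates for first- and second-order methods is observed in [6]. This raises the question of whether one of these methods, or one choice of penalty function, can converge in norm where another fails.

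Our main result, Theorem 2.1, says that this cannot happen when $\beta$ has polynomial growth, the summability condition of [1, 4] holds in a weak form, and the momentum stays below Nesterov's critical level. If the penalized functions of two methods have the same order of magnitude, every trajectory of one is followed forever, to any prescribed accuracy, by a trajectory of the other. Hence all trajectories of one method converge strongly exactly when all trajectories of the other do. No relation between the gradients of the two penalty functions is required.

The transfer of asymptotic properties between evolution systems goes back to Passty [7] and Miyadera and Kobayasi [8]. Güler [9] used it to carry Baillon's counterexample [10] over to the proximal point algorithm, and it was developed further in [11–13]. These works compare a flow with discretizations or small perturbations of the same operator, typically for square-summable steps. In [4], by contrast, the step applied to $\nabla\Psi$ does not even tend to zero. Accelerated methods add a second difficulty, since they are not nonexpansive. Our argument uses only inequalities between function values on dyadic time intervals. Its key step is to test the inequality for one trajectory at a *future* point of the other. We know of no earlier equivalence theorem for accelerated methods or for functions that are merely comparable.

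The Lyapunov estimate for a single accelerated method follows [6, 14, 15]. Theorem 2.2, on methods without momentum, adapts an idea from the error analysis of Nochetto, Savaré and Verdi [16].

Section 2 states and proves the two theorems. Section 3 verifies the hypotheses for the usual parameters and gives the counterexamples. Section 4 contains applications to constrained minimization, to a single objective function, and to convex feasibility.

## 2 The Methods and Their Asymptotic Comparison

### 2.1 Setting, Hypotheses and Main Results

Let $H$ be a real Hilbert space. A *problem* is a pair $(\Phi,\Psi)$ of proper, lower-semicontinuous convex functions such that $\min\Psi=0$ and $\Phi$ attains a finite minimum on $C:=\operatorname{argmin}\Psi$. We normalize this minimum to be $0$ and denote the set of solutions by $\mathcal S$. Write
$$\Omega_\beta:=\Phi+\beta\Psi,\qquad v(\beta):=-\inf\Omega_\beta\in[0,+\infty],\qquad D:=\operatorname{dom}\Phi\cap\operatorname{dom}\Psi .$$
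The function $v$ is nonincreasing. The notation $f\asymp g$ means $g/K\le f\le Kg$ for some constant $K$, and $\Phi_\pm$ are the positive and negative parts of $\Phi$. Two problems are *comparable* if
$$\Psi\asymp\tilde\Psi\qquad\text{and}\qquad\Phi_++\Psi\asymp\tilde\Phi_++\tilde\Psi\qquad\text{on }H.$$
They then share the sets $C$, $\mathcal S$ and $D$.

We consider two kinds of *methods*. The first is the flow
$$\text{(MAG)}\qquad \dot x(t)+\partial\Omega_{\beta(t)}(x(t))\ni0,\qquad t\ge1 .$$
Here $\beta$ is a positive step function with locally finitely many jumps. If $\Phi$ and $\Psi$ have Lipschitz gradients, $\beta$ may be any positive, measurable, locally bounded function. From every initial time and every point of $D$ there is a unique solution [17], which we call a *run*. For all $z\in H$ it satisfies
$$\tfrac{d}{dt}\|x(t)-z\|^2\le2\big[\Omega_{\beta(t)}(z)-\Omega_{\beta(t)}(x(t))\big]\quad\text{a.e.}\tag{1}$$

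For the second kind, split $\Phi=\Phi^s+\Phi^p$ and $\Psi=\Psi^s+\Psi^p$ into lower-semicontinuous convex parts, where $\Phi^s$ and $\Psi^s$ have Lipschitz gradients with constants $L_\Phi$ and $L_\Psi$. Take $\lambda_n,\beta_n>0$ and $\theta_n\ge1$. Put $\Omega_n:=\Omega_{\beta_n}=\Omega_n^s+\Omega_n^p$ and $L_n:=L_\Phi+\beta_nL_\Psi$. The *inertial diagonal scheme* is
$$\text{(IDS)}\qquad\begin{cases}w^n=x^n+(y^n-x^n)/\theta_n,\\ x^{n+1}=\operatorname{prox}_{\lambda_n\Omega^p_n}\big(w^n-\lambda_n\nabla\Omega_n^s(w^n)\big),\\ y^{n+1}=x^n+\theta_n(x^{n+1}-x^n).\end{cases}$$
After the first step, $w^n=x^n+\frac{\theta_{n-1}-1}{\theta_n}(x^n-x^{n-1})$.

A run may start at any index $N$, from any $x^N\in D$ and $y^N\in H$. It starts *at rest* if $y^N=x^N$. When $\theta_n\equiv1$ we always start at rest, and we regard all runs of (MAG) as starting at rest. For $\theta_n\equiv1$, the scheme contains the gradient method of [4], where $\Phi^p=\Psi^p=0$, as well as the proximal and forward–backward methods.

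The *clock* of the scheme is given by
$$\tau_n:=\lambda_n\theta_n,\qquad t_1:=1,\qquad t_{n+1}:=t_n+\tau_n .$$
We view a run as a curve by setting $x(t)=x^n$ and $y(t)=y^n$ on $[t_n,t_{n+1})$. For (MAG) we set $y=x$.

**Definition 2.1** Two methods are *equivalent* if, for every run $x$ of either one and every $\varepsilon>0$, the other has a run $\tilde x$, started at rest from a point visited by $x$, such that $\limsup_{t\to\infty}\|x(t)-\tilde x(t)\|\le\varepsilon$.

If all runs of one method converge strongly, so do all runs of an equivalent method, by the Cauchy criterion. The same is true of weak convergence: the weak limits of the approximating runs form a Cauchy family as $\varepsilon\to0$, and $x$ converges weakly to its limit.

Fix a nondecreasing function $b:[1,\infty)\to(0,\infty)$ with $\sup_tb(2t)/b(t)<\infty$. It describes the order of growth of the penalization. Our hypotheses are the following.

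**H₁:** For (MAG), $\beta(t)\asymp b(t)$. For (IDS), $\beta_n\asymp b(t_n)$, $t_n\to\infty$ and $t_{n+1}/t_n\to1$.

**H₂:** For each $\varepsilon>0$, the function $t\mapsto v(\varepsilon b(t))$ is integrable near $+\infty$.

**H₃** (for (IDS) only): The sequence $(\theta_n)$ is nondecreasing, and one of the following holds for all large $n$:

- (a) $\lambda_nL_n\le1$, in which case we set $m_n:=\lambda_n\theta_n^2$;
- (b) $\theta_n=1$ and $\lambda_nL_n\le2-\nu$ for a fixed $\nu\in(0,1]$, in which case we set $m_n:=\lambda_n/\nu$.

Moreover, there is $c\in[0,1)$ such that, for all large $n$,
$$|m_n-m_{n-1}|\le c\,\tau_n,\qquad|m_n\beta_n-m_{n-1}\beta_{n-1}|\le c\,\tau_n\beta_n.\tag{2}$$

Hypothesis H₂ is the optimal-value form of the Attouch–Czarnecki condition, in the spirit of [18]. For Nesterov-type momentum, $c<1$ corresponds to a damping parameter $\alpha>3$ (see Sect. 3.1).

**Theorem 2.1** *Consider two methods, applied to comparable problems, each satisfying* H₁–H₃ *with the same function $b$. Then:*

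(i) *Every run converges weakly to a point of $\mathcal S$.*

(ii) *The methods are equivalent. In particular, all runs of one converge strongly if and only if all runs of the other do.*

Part (i) is essentially known [1–6], and the contribution is part (ii). Without momentum, a scheme is equivalent to its own flow under much weaker assumptions.

**Theorem 2.2** *Assume that $v(\beta_0)<\infty$ for some $\beta_0>0$. Let $\theta_n\equiv1$, let $(\beta_n)$ be nondecreasing and unbounded, and suppose that*
$$\sum_n\lambda_n=\infty,\qquad\sup_n\lambda_n\beta_n<\infty,\qquad\limsup_n\lambda_nL_n<2 .$$
*Then* (IDS) *is equivalent to* (MAG) *for the same problem, with $\beta(t)=\beta_n$ on $[t_n,t_{n+1})$.*

### 2.2 Estimates for One Method

In this section, $K$ denotes constants that may depend on the methods and the problems, but not on the runs.

**Lemma 2.1** *If* (a) *or* (b) *holds at index $n$, then for all $z\in H$*
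$$\|y^{n+1}-z\|^2\le\|y^n-z\|^2+2\tau_n\big[\Omega_n(z)-\Omega_n(x^n)\big]+2m_n\big[\Omega_n(x^n)-\Omega_n(x^{n+1})\big].\tag{3}$$
*In case* (b) *we also have $\Omega_n(x^{n+1})\le\Omega_n(x^n)$.*

*Proof* The optimality condition of the proximal step, convexity and the descent lemma give, for every $\zeta\in H$,
$$\|x^{n+1}-\zeta\|^2+(1-\lambda_nL_n)\|x^{n+1}-w^n\|^2\le\|w^n-\zeta\|^2+2\lambda_n\big[\Omega_n(\zeta)-\Omega_n(x^{n+1})\big].$$
In case (a), take $\zeta=x^n+(z-x^n)/\theta_n$, multiply by $\theta_n^2$ and use the convexity of $\Omega_n$.

In case (b), we have $w^n=y^n=x^n$. The choice $\zeta=x^n$ gives
$$\nu\|x^{n+1}-x^n\|^2\le2\lambda_n[\Omega_n(x^n)-\Omega_n(x^{n+1})].$$
Now take $\zeta=z$ and use this bound together with $\lambda_nL_n-1\le1-\nu$. □

We next isolate the one property that the methods have in common. Define
$$G_k:=2^k\big(\Phi_++b(2^k)\Psi\big).$$
These functions have domain $D$, vanish exactly on $\mathcal S$, and satisfy
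$$2G_k\le G_{k+1}\le KG_k.\tag{4}$$

The *instants* of a method are the numbers $t_n$ for a discrete scheme, and all $t\ge1$ for the flow. Let $s_k$ be the first instant in $[2^k,\infty)$. We only use indices $k\ge k_0$, with $k_0$ so large that $s_k\le\frac32\,2^k$. For a run, put
$$R_k(t):=G_k(x(t))+\|y(t)-x(t)\|^2 .$$

A method is *controlled by* $(G_k)$ if there are $K$, $k_0$ and a summable sequence $\eta_k\ge0$ with the following property. Each run has an associated real function $U$, piecewise constant in the discrete case, such that
$$\|y(t)-z\|^2+U(t)+\frac1{K2^k}\int_s^tR_k\le\|y(s)-z\|^2+U(s)+KG_k(z)+\eta_k,\tag{5}$$
$$K^{-1}\|y(t)-x(t)\|^2-\eta_k\le U(t)\le KR_k(t).\tag{6}$$
These inequalities are required for all $z\in H$, all $k\ge k_0$, and all instants $s\le t$ in $[s_k,s_{k+2}]$ at which the run is defined. The property is unaffected if $(G_k)$ is replaced by the sequence built from a comparable problem.

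**Proposition 2.1** *Under* H₁–H₃, *both* (MAG) *and* (IDS) *are controlled by $(G_k)$.*

*Proof* The definition of $v$ gives $\Phi_-\le\varepsilon\beta\Psi+v(\varepsilon\beta)$. Therefore, for $0<\varepsilon\le\frac14$,
$$\Omega_\beta\ge(1-2\varepsilon)\big(|\Phi|+\beta\Psi\big)-2v(\varepsilon\beta).\tag{7}$$
We shall take $\eta_k=K2^kv(b(2^k)/K)$ with $K$ large. By H₂ and monotonicity, this sequence is summable once $k_0$ is large enough.

For (MAG), set $U=0$, integrate (1) and apply (7) with $\varepsilon=\frac14$. Since $\beta(t)\asymp b(2^k)$ on $[s_k,s_{k+2}]$, we obtain (5), and (6) is trivial.

For (IDS), let $\varepsilon=(1-c)/4$ and write
$$A_n=|\Phi(x^n)|+\beta_n\Psi(x^n),\qquad P_n=m_{n-1}\Omega_{n-1}(x^n),\qquad V_n=\|y^n-x^n\|^2 .$$
By (2), $m_n\Omega_n(x^n)\le P_n+c\tau_nA_n$. Hence (3) yields
$$\|y^{n+1}-z\|^2+2P_{n+1}\le\|y^n-z\|^2+2P_n+2\tau_n\big[cA_n-\Omega_n(x^n)+\Omega_n(z)\big].\tag{8}$$
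Since $V_{n+1}=(1-1/\theta_n)^2\|y^{n+1}-x^n\|^2$ and $\theta_{n+1}\ge\theta_n$, the choice $z=x^n$ in (8) gives
$$(1+1/\theta_{n+1})V_{n+1}+2P_{n+1}\le V_n+2P_n+2c\tau_nA_n .$$
Multiply this by $\varepsilon$, add it to (8) and use (7). With
$$U^n:=2(1+\varepsilon)P_n+\varepsilon(1+1/\theta_n)V_n,$$
we find
$$\|y^{n+1}-z\|^2+U^{n+1}+2\varepsilon\tau_nA_n+\frac{\varepsilon V_n}{\theta_n}\le\|y^n-z\|^2+U^n+2\tau_n\Omega_n(z)+4\tau_nv(\varepsilon\beta_n).\tag{9}$$

Suppose $t_n\in[s_k,s_{k+2}]$. Then $\beta_{n-1}\asymp\beta_n\asymp b(2^k)$, and summing (2) shows that $m_{n-1},m_n\le K2^k$. Consequently,
$$\frac1{\theta_n}\ge\frac{\tau_n}{m_n}\ge\frac{\tau_n}{K2^k},\qquad A_n\ge\frac{G_k(x^n)}{K2^k},\qquad\Omega_n(z)\le\frac{KG_k(z)}{2^k}.$$
Summing (9) now gives (5) with $U(t_n)=U^n$. Finally, (6) follows from $-m_{n-1}v(\beta_{n-1})\le P_n\le KG_k(x^n)$. □

Consider a run of a controlled method that is defined at $s_j$, where $j>k_0$. Put $r_j=s_j$. For each $k\ge j$, choose an instant $r_{k+1}\in[s_k,s_{k+1})$ at which $R_k$ does not exceed its mean over that interval. This mean is finite, by (5) with $z\in\mathcal S$. The *block data* of the run are
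$$y_k:=y(s_k),\quad U_k:=U(s_k),\quad\xi_k:=x(r_k),\quad e_k:=R_k(r_k)+\eta_{k-1}+\eta_k .$$

**Lemma 2.2** *For $k\ge j$, $t\in[s_k,s_{k+1}]$ and $z\in H$, we have*
$$G_k(\xi_k)+\|x(t)-\xi_k\|^2+\|y(t)-\xi_k\|^2+|U(t)|\le Ke_k,\tag{10}$$
$$\|y_{k+1}-z\|^2+U_{k+1}+\frac{e_{k+1}}K\le\|y_k-z\|^2+U_k+KG_k(z)+K(\eta_k+\eta_{k+1}).\tag{11}$$
*Moreover, $\sum_ke_k<\infty$.*

*Proof* We may assume that $t$ is an instant. Apply (5) with $s=r_k$ and $z=\xi_k$, using the index $k-1$ if $k>j$ and the index $j$ otherwise. By the upper bound in (6),
$$\|y(t)-\xi_k\|^2+U(t)\le Ke_k .$$
The lower bound in (6) then controls each of $\|y(t)-\xi_k\|^2$, $|U(t)|$ and $\|y(t)-x(t)\|^2$ by $Ke_k$. Since $G_k(\xi_k)\le e_k$, this proves (10).

Next, (4) and $s_{k+1}-s_k\ge2^{k-1}$ give
$$R_{k+1}(r_{k+1})\le K2^{-k}\int_{s_k}^{s_{k+1}}R_k .$$
So (11) follows from (5) with $s=s_k$ and $t=s_{k+1}$. For the last assertion, sum (11) with $z\in\mathcal S$ and use $U_k\ge-\eta_k$. □

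### 2.3 Comparison of Two Methods

The next estimate is the core of the paper. Its right-hand side involves the whole tail of the first run, but only the initial data of the second.

**Proposition 2.2** *Let two methods be controlled by $(G_k)$, with common $k_0$ and $(\eta_k)$. Let $x$ and $\tilde x$ be runs of these methods whose block data are defined for $k\ge j$. Then*
$$\sup_{t\ge2^{j+1}}\|x(t)-\tilde x(t)\|^2\le K'\Delta,\qquad\text{where}\quad\Delta:=\|y_j-\tilde y_j\|^2+\tilde e_j+\sum_{k\ge j}e_k,$$
*and $K'$ depends neither on $j$ nor on the runs.*

*Proof* Fix $K\ge1$ such that (10) and (11) hold for both methods, and fix an integer $h$ with $2^h\ge4K^3$. The sums $E=\sum_{k\ge j}e_k$ and $\tilde E=\sum_{k\ge j}\tilde e_k$ are finite by Lemma 2.2. We change test points by means of the identity
$$\|y'-z'\|^2-\|y-z'\|^2=\|y'-z\|^2-\|y-z\|^2+2\langle y'-y,\,z-z'\rangle.\tag{12}$$

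We first advance the run $x$, testing (11) at the point $z=\tilde\xi_{k+h}$, which lies $h$ blocks ahead. By (4) and (10),
$$G_k(\tilde\xi_{k+h})\le2^{-h}K\tilde e_{k+h},\qquad\|y_{k+1}-y_k\|\le2\sqrt{Ke_k},\qquad\|\tilde\xi_{k+h}-\tilde y_k\|\le2\sum_{i=0}^h\sqrt{K\tilde e_{k+i}} .$$
Thus (12), with $z'=\tilde y_k$, gives
$$\begin{aligned}\|y_{k+1}-\tilde y_k\|^2-\|y_k-\tilde y_k\|^2\le{}&U_k-U_{k+1}+2^{-h}K^2\tilde e_{k+h}\\&+K(\eta_k+\eta_{k+1})+8K\sum_{i=0}^h\sqrt{e_k\tilde e_{k+i}} .\end{aligned}$$

We then advance the run $\tilde x$, using (11) with $z=\xi_k$ and (12) with $z'=y_{k+1}$:
$$\begin{aligned}\|y_{k+1}-\tilde y_{k+1}\|^2-\|y_{k+1}-\tilde y_k\|^2\le{}&\tilde U_k-\tilde U_{k+1}-\frac{\tilde e_{k+1}}K+K^2e_k\\&+K(\eta_k+\eta_{k+1})+4K\sqrt{e_k\tilde e_k}.\end{aligned}$$

Add the two inequalities and sum over $j\le k<l$. Recall that $U_j\le Ke_j$, $\tilde U_j\le K\tilde e_j$, $U_l\ge-\eta_l$, $\tilde U_l\ge-\eta_l$ and $\sum_{k\ge j}\eta_k\le E$. The Cauchy–Schwarz and Young inequalities give constants $K_1,K_2$, depending only on $K$, such that
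$$\begin{aligned}\|y_l-\tilde y_l\|^2+\frac1K\sum_{k=j}^l\tilde e_k&\le K_1\Delta+\frac{\tilde E}{4K}+(8h+12)K\sqrt{E\tilde E}\\&\le K_2\Delta+\frac{\tilde E}{2K}.\end{aligned}$$
Since $\tilde E$ is finite, letting $l\to\infty$ yields $\tilde E\le2KK_2\Delta$. Substituting back, we get $\|y_l-\tilde y_l\|^2\le2K_2\Delta$ for all $l\ge j$.

Finally, let $t\in[2^{k+1},2^{k+2}]$ with $k\ge j$. Then $t\in[s_k,s_{k+2}]$, so (10) gives $\|x(t)-y_{k+1}\|^2\le4KE$. In the same way, $\|\tilde x(t)-\tilde y_{k+1}\|^2\le4K\tilde E$. The result follows from the triangle inequality. □

*Proof of Theorem 2.1* By Proposition 2.1 and comparability, both methods are controlled by the same sequence $(G_k)$. After enlarging the constants, we may assume they share $k_0$ and $(\eta_k)$. Let $x$ be a run of either method.

(i) By (10), $U_k\to0$, and $\sup_{[s_k,s_{k+1}]}\|x-\xi_k\|$ and $\|y_k-\xi_k\|$ tend to zero. For $z\in\mathcal S$, (11) shows that $\|y_k-z\|^2+U_k$ converges, and hence so does $\|\xi_k-z\|$. Since $G_0(\xi_k)\le G_k(\xi_k)\to0$, all weak cluster points of $(\xi_k)$ lie in $\mathcal S$. Opial's lemma [19] gives the conclusion.

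(ii) Let $\tilde x$ be the run of the other method that starts at rest from $\xi_j\in D$ at the instant $\tilde s_j$. Then $\tilde y_j=\xi_j$, so
$$\|y_j-\tilde y_j\|^2\le Ke_j\qquad\text{and}\qquad\tilde e_j=G_j(\xi_j)+\eta_{j-1}+\eta_j\le e_j .$$
Thus $\Delta\le K\sum_{k\ge j}e_k$, which tends to zero as $j\to\infty$. Proposition 2.2 completes the proof. □

*Proof of Theorem 2.2* We only consider indices so large that $\beta_n>\beta_0$ and (b) holds. The functions
$$F_n:=\frac{\Omega_n+v(\beta_0)}{\beta_n-\beta_0}=\Psi+\frac{\Omega_{\beta_0}+v(\beta_0)}{\beta_n-\beta_0}$$
satisfy $F_n\ge F_{n+1}\ge0$.

Let $u$ be a run of the flow and put $u^n=u(t_n)$. Since $\Omega_n(u(\cdot))$ is nonincreasing on $[t_n,t_{n+1}]$, inequality (1) shows that $(u^n)$ satisfies both conclusions of Lemma 2.1. The sequence $(m_n\beta_n)$ is bounded. Hence, whether $(p^n)$ denotes $(u^n)$ or a run $(x^n)$ of the scheme, $F_n(p^n)$ is nonincreasing and
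$$\|p^{n+1}-z\|^2\le\|p^n-z\|^2+2\lambda_n\big[\Omega_n(z)-\Omega_n(p^n)\big]+K\big[F_n(p^n)-F_{n+1}(p^{n+1})\big].\tag{13}$$
Taking $z\in\mathcal S$ and using $\sum\lambda_n=\infty$, we get $\liminf\Omega_n(p^n)\le0$. It follows that $F_n(p^n)\to0$.

Now add (13) for $(x^n)$ with $z=u^{n+1}$ to (13) for $(u^n)$ with $z=x^n$. The terms involving $\Omega_n$ add up to $2\lambda_n[\Omega_n(u^{n+1})-\Omega_n(u^n)]\le0$. Therefore, if $x^N=u^N$,
$$\sup_{n\ge N}\|x^n-u^n\|^2\le2KF_N(x^N).$$
Also, (1) with $z=u^n$ gives $\|u(t)-u^n\|^2\le KF_n(u^n)$ on $[t_n,t_{n+1}]$. Whichever of the two runs is given, it suffices to start the other from it at a large index $N$. □

## 3 On the Hypotheses

### 3.1 Verification for the Usual Parameters

Let $0\le q<1$, $\kappa>0$ and $\lambda_n=\gamma/\beta_n$ with $\gamma>0$. Each of the following choices satisfies H₁ and H₃ with
$$b(t)=t^{q/(1-q)} .$$

*No momentum.* Take $\theta_n=1$ and $\beta_n\sim\kappa n^q$, with $\limsup\lambda_nL_n<2$. Then $t_n\asymp n^{1-q}$, $m_n\beta_n$ is constant, and $m_n-m_{n-1}=o(\tau_n)$. This covers the parameters proposed in [4, Sect. 3.2] for $q<1$. For $q=1$, Theorem 2.2 applies instead. A constant $\theta_n>1$ is treated in the same way when $\lambda_nL_n\le1$.

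*Nesterov-type momentum.* Assume $\lambda_nL_n\le1$ for large $n$, and take
$$\theta_n=1+\frac{n-1}a\quad\text{with }a>2,\qquad\beta_n=\kappa n^{2q}.\tag{14}$$
This is the momentum of [15], whose damping parameter is $\alpha=a+1$. Here $t_n\asymp n^{2-2q}$, and (2) holds because
$$\frac{m_n-m_{n-1}}{\tau_n}\to\frac{2-2q}a,\qquad\frac{m_n\beta_n-m_{n-1}\beta_{n-1}}{\tau_n\beta_n}\to\frac2a .$$

We turn to H₂. Suppose that $\bar x\in\mathcal S$, $\bar p\in N_C(\bar x)$ and $-\bar p\in\partial\Phi(\bar x)$. Such a $\bar p$ exists if $\Phi$ is continuous. The inequality $\Phi\ge-\langle\bar p,\cdot-\bar x\rangle$ gives
$$v(\beta)\le\beta\big[\Psi^*(\bar p/\beta)-\sigma_C(\bar p/\beta)\big],$$
where $\Psi^*$ is the Fenchel conjugate and $\sigma_C$ the support function. Since $N_C(\bar x)$ is a cone, the summability condition of [1, 4] implies H₂ under H₁. If $\Psi\ge\operatorname{dist}(\cdot,C)^2/K$, then $v(\beta)=O(1/\beta)$, and H₂ holds for $q>1/2$.

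### 3.2 The Summability Condition

By Theorem 2.2, the gradient scheme follows its flow whether or not H₂ holds. For accelerated schemes this is false, and the threshold $q>1/2$ just obtained is exact.

**Proposition 3.1** *Let $0<q\le1/2$ and $a>2$. There is a problem in $\mathbf R^2$, with $\Phi$ linear, $\nabla\Psi$ Lipschitz and $\Psi\ge\frac14\operatorname{dist}(\cdot,C)^2$, such that:*

(i) *every run of* (MAG) *converges whenever $\beta(t)\to\infty$;*

(ii) *the explicit scheme with parameters* (14), *$\kappa=1$ and $\gamma=9/10$ satisfies* H₁ *and* H₃, *but has a run that does not converge.*

*Proof* We place small bumps in $\Psi$ at heights tending to zero. Each bump throws the accelerated iterates across the solution segment.

*The data.* Let $\Phi(x)=-\mu x_2$ and $\varepsilon_n=\mu/\beta_n$, where $\mu>0$ is chosen below. For integers $N_1<N_2<\cdots$, consider the windows
$$J_k=\{n:|\varepsilon_n/\varepsilon_{N_k}-1|\le3\rho\},\qquad J_k'=\{n:|\varepsilon_n/\varepsilon_{N_k}-1|\le\rho/2\},$$
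which do not depend on $\mu$. Fix $\rho\in(0,\frac14]$ small, and then $\Lambda$ large, so that whenever $N_k$ is large,
$$\sum_{n\in J_k}\frac1{\theta_n}\le\frac18,\qquad\frac{\gamma\Lambda^2}{N_k^2}\sum_{n\in J_k'}\theta_n>4.\tag{15}$$

Let $\chi:\mathbf R\to[0,1]$ be smooth, supported in $[1-2\rho,1+2\rho]$ and equal to $1$ on $[1-\rho,1+\rho]$. Let $\phi$ be smooth, even, nondecreasing on $[0,\infty)$, eventually constant, and equal to $r^2$ for $|r|\le2$. Define
$$\Psi(x)=\tfrac12x_2^2+\tfrac14\big[|x_1|-2\big]_+^2+\tfrac12B(x_2)^2\phi(x_1),\qquad B(r)=\sum_{k\ge1}B_k\,\chi(r/\varepsilon_{N_k}),$$
where $0\le B_k\le\Lambda/N_k$ and the supports are disjoint.

Since $q\le\frac12$, we have $N_k\varepsilon_{N_k}\ge\mu$. Thus $B$, $B'$ and $(B^2)''$ are as small as we wish, uniformly over all choices of the $B_k$, once $\mu$ and $N_1$ are large. The Hessian of $\Psi$ exists almost everywhere. For $|x_1|>2$ it is close to $\operatorname{diag}(\frac12,1)$. For $|x_1|<2$ it is close to $\operatorname{diag}(0,1)$ and has determinant
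$$B^2\big(1+\tfrac12(B^2)''x_1^2-4(B')^2x_1^2\big)\ge0 .$$
We may therefore fix $\mu$, and a lower bound for $N_1$, so that $\Psi$ is convex, $L_\Psi\le10/9$, and
$$|\partial_2\Psi(x)-x_2|\le\delta|x_2|,\qquad\delta:=\rho/28.\tag{16}$$
Here $C=\mathcal S=[-2,2]\times\{0\}$, and the growth bound is clear.

*The flow.* Since $x_1\partial_1\Psi(x)\ge0$, the function $|x_1(t)|$ is nonincreasing, so the continuous function $x_1(t)$ converges. The equation $\dot x_2=\mu-\beta\,\partial_2\Psi(x)$ and (16) give $x_2(t)\to0$. This proves (i).

*The second coordinate of the scheme.* Start at rest from $(1,\varepsilon_{N_0})$ at a large index $N_0$. We have $x_2^{n+1}=w_2^n-\gamma\,\partial_2\Psi(w^n)+\gamma\varepsilon_n$ and $\varepsilon_{n+1}/\varepsilon_n\to1$. If $|x_2^i/\varepsilon_i-1|\le2\delta$ for $N_0\le i\le n$, then $|w_2^n/\varepsilon_n-1|\le7\delta$. By (16), this gives $|x_2^{n+1}/\varepsilon_n-1|\le1.7\,\delta$, and the induction continues. Hence
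$$|w_2^n/\varepsilon_n-1|\le\rho/4\qquad\text{for all }n\ge N_0,$$
regardless of the choice of the bumps. Consequently, the $k$th bump acts only when $n\in J_k$, and $B(w_2^n)=B_k$ for $n\in J_k'$.

*The first coordinate.* As long as $|w_1^n|\le2$,
$$y_1^{n+1}=y_1^n-\gamma\theta_nB(w_2^n)^2w_1^n,\qquad x_1^{n+1}=x_1^n+(y_1^{n+1}-x_1^n)/\theta_n .$$
Suppose the first $k-1$ bumps have been chosen so that, after their windows, $|x_1^n|\le1$ and $y_1^n=\pm1$. By symmetry we may take $y_1^n=1$. Without further bumps, $x_1^n\to1$. So we can choose $N_k$ such that $J_k$ lies beyond $N_0$ and the earlier windows, and $x_1^n\ge\frac34$ at its beginning.

Within $J_k$, as long as $y_1^n\ge-1$, the first inequality in (15) shows inductively that $w_1^n\in[\frac12,1]$ and $y_1^{n+1}\le y_1^n$. The number $\min_{n\in J_k}y_1^{n+1}$ depends continuously on $B_k$. It equals $1$ for $B_k=0$. By the second inequality in (15), it is less than $-1$ for $B_k=\Lambda/N_k$. Choose $B_k$ so that it equals $-1$. Then $y_1^n$ decreases through the window and leaves it with the value $-1$.

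Later bumps do not affect earlier iterates, so the construction continues indefinitely. Both $x_1^n\ge\frac34$ and $x_1^n\le-\frac34$ occur infinitely often. □

### 3.3 The Critical Momentum

Nesterov's original rule [20] is $\theta_1=1$ and $\theta_n^2-\theta_n=\theta_{n-1}^2$. With constant $\lambda_n$ and $\beta_n$, it satisfies (2) with $c=1$. Convergence of its iterates, weakly in Hilbert spaces, was established only recently [21, 22]. We show that part (ii) of Theorem 2.1 does not extend to it.

**Proposition 3.2** *There is an even convex function $\Psi$ on a Hilbert space, with $1$-Lipschitz gradient and $\min\Psi=0$, such that the following holds for $\Phi=0$ and $\beta\equiv1$. Every run of* (MAG) *converges strongly, whereas the explicit scheme with $\lambda_n=1$ and Nesterov's rule has a run that does not. This run starts at a large index and not at rest.*

*Proof* Gradient flows of even convex functions converge strongly, by Bruck's theorem [23]. For the scheme, we prescribe the run and then construct the function.

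*A curve.* Let $\varphi\ge0$ be smooth, even, nonincreasing on $[0,\infty)$, supported in $[-\frac1{20},\frac1{20}]$ and of norm $1$ in $L^2(\mathbf R)$. The function $M=\varphi*\varphi$ is even and nonincreasing on $[0,\infty)$, with $M(0)=1$ and $M''(0)<0$. Put
$$\omega(h)=-\int_h^\infty e^{-r}M'(r)\,dr .$$
This function is bounded and Lipschitz, nondecreasing for $h<0$ and nonincreasing for $h>0$. It satisfies $\omega(0)\ge e^{-1/10}$ and $\inf\omega=-\int e^{-r}M(r)\,dr>-\frac14$. Fix $h_0>0$ such that $M''<0$ and $\omega>0$ on $[-h_0,h_0]$. Then
$$\sup_{|h|\ge h_0}|\omega(h)|<\omega(0).\tag{17}$$

Define $X(s)=\int_0^s\varphi(\cdot-\log r)\,dr\in L^2(\mathbf R)$. Then $Z(s):=X(s)/s$ is the translate of $X(1)$ by $\log s$, so it tends weakly, but not strongly, to $0$. We have $\|X^{(i)}(s)\|=O(s^{1-i})$, and direct computation gives
$$\langle X''(s'),Z(s)\rangle=-\frac{\omega(\log(s'/s))}s,\qquad\langle X'''(s'),Z(s)\rangle=-\frac{M'(\log(s'/s))}{(s')^2}.\tag{18}$$

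*The run.* In $H=L^2(\mathbf R)\times\mathbf R$, let $\mathbf X(s)=(X(s),s^{7/8})$. Recall that $m_n=\theta_n^2\asymp n^2$ and $m_n-m_{n-1}=\theta_n$. With brackets denoting divided differences, set
$$x^{n+1}=p_n:=\frac{\mathbf X(m_n)}{m_n},\qquad y^{n+1}:=\mathbf X[m_{n-1},m_n],\qquad g_n:=\frac{y^n-y^{n+1}}{\theta_n}.$$
Then the last line of (IDS) holds, and $w^n-x^{n+1}=g_n$.

We can write $g_n=-\kappa_n\mathbf X[m_{n-2},m_{n-1},m_n]$, where $\kappa_n=1+\sqrt{1-1/\theta_n}$. Here $\kappa_n=2+O(1/n)$ and $\kappa_{n+1}-\kappa_n=O(1/n^2)$. Denote the components of $g_n$ by $(g_n^1,g_n^2)$. A divided difference of order $i$ is an average of $\mathbf X^{(i)}/i!$, so
$$g_n^1-g_{n+1}^1=\theta_nX'''(m_n)+O(m_n^{-2}),\qquad g_n^2\asymp m_n^{-9/8},\qquad g_n^2-g_{n+1}^2\asymp\theta_nm_n^{-17/8}\tag{19}$$
for large $n$. For the same reason, (18) gives
$$m_i\langle g_j^1,Z(m_i)\rangle=\omega(\log(m_j/m_i))+O(1/j),\quad\text{uniformly in }i.\tag{20}$$

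Let $d_j=\sum_{l\ge j}\langle g_l-g_{l+1},p_l\rangle$. Since $M'(0)=0$, (18) and (19) show that the first components contribute $O(m_j^{-3/2})$ to this sum. The second components dominate, and $d_j\asymp m_j^{-5/4}$ for large $j$.

*Interpolation.* We claim that, for $N$ large and all $i,j\ge N$,
$$|\langle g_j,p_i\rangle|-d_j\le\langle g_i,p_i\rangle-d_i.\tag{21}$$
By (19) and (20), the right-hand side is $(\omega(0)+o(1))/m_i$.

Suppose first that $|\log(m_j/m_i)|\ge h_0$. The quantity $g_j^2m_i^{-1/8}-d_j$ is negative unless $m_j\ge m_i/K$, and in that case it is $O(m_i^{-5/4})$. So (21) follows from (17) and (20).

Suppose now that $|\log(m_j/m_i)|<h_0$. Then $\langle g_j,p_i\rangle>0$ by (20). If $l,l+1,r,r+1$ lie between $i$ and $j$, we have
$$\langle g_l-g_{l+1},\,p_r-p_{r+1}\rangle\ge0 .$$
Indeed, the second components contribute a positive amount. By (18), (19) and $M''<0$, the first components contribute at least $(\theta_l/K-K)\,m_l^{-2}\log(m_{r+1}/m_r)$. It follows that
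$$\big(\langle g_l,p_i\rangle-d_l\big)-\big(\langle g_{l+1},p_i\rangle-d_{l+1}\big)=\langle g_l-g_{l+1},\,p_i-p_l\rangle$$
is nonnegative for $i\le l<j$ and nonpositive for $j\le l<i$. Summing over $l$ proves (21).

Finally, let
$$f(x)=\sup_{j\ge N}\big(|\langle g_j,x\rangle|-d_j\big).$$
This function is even, convex and Lipschitz, and $f\ge f(0)=0$. By (21), $g_n\in\partial f(p_n)$, which means that $x^{n+1}=\operatorname{prox}_f(w^n)$ for $n\ge N$. Take for $\Psi$ the Moreau envelope of $f$, so that $\operatorname{prox}_f=I-\nabla\Psi$. Then $(x^n,y^n)_{n\ge N}$ is the required run. □

## 4 Examples

### 4.1 Smooth Penalties with Quadratic Growth

Let $\Phi$ have a Lipschitz gradient and attain its minimum on a closed convex set $C$. Call $\Psi$ a *regular penalty* for $C$ if it is convex, has a Lipschitz gradient, vanishes on $C$, and is bounded below by a positive multiple of $\operatorname{dist}(\cdot,C)^2$. An example is $\|Ax-y\|^2$, when $C=\{x:Ax=y\}$ and the bounded operator $A$ has closed range. By the descent lemma, every regular penalty is comparable to $\operatorname{dist}(\cdot,C)^2$. Theorem 2.1 and Sect. 3.1 therefore give the following.

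**Corollary 4.1** *Let $1/2<q<1$. Consider any scheme of Sect. 3.1, or the flow with $\beta(t)\asymp t^{q/(1-q)}$, with any regular penalty for $C$. Whether all of its runs converge strongly depends only on $\Phi$, $C$ and $q$.*

By (10), $\|x(t)-x(t')\|\to0$ when $t\asymp t'\to\infty$. So, in the resulting correspondence between runs, iterate number $n$ of the accelerated scheme is close to iterate number $n^2$ of the gradient scheme. Asymptotically, acceleration only changes the clock.

### 4.2 A Single Objective Function

Take $\Phi=0$ and $\beta\equiv b\equiv1$. Then $v=0$, and we may take $\eta_k=0$. In this case it is enough to consider the standard initialization.

**Corollary 4.2** *Let $\Psi=\Psi^s+\Psi^p$ be as in Sect. 2.1. Fix $a>2$ and step sizes $\lambda,\lambda'>0$ with $\lambda L_\Psi<2$ and $\lambda'L_\Psi\le1$. The following are equivalent:*

(i) *The flow $\dot x+\partial\Psi(x)\ni0$ converges strongly from every point of $\operatorname{dom}\Psi$.*

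(ii) *The forward–backward method with step $\lambda$ converges strongly from every point of $\operatorname{dom}\Psi$.*

(iii) *The accelerated method with step $\lambda'$ and $\theta_n=1+(n-1)/a$, started at rest at $n=1$, converges strongly from every point of $\operatorname{dom}\Psi$.*

*These properties are preserved when $\Psi$ is replaced by a lower-semicontinuous convex function $\tilde\Psi\asymp\Psi$.*

*Proof* Theorem 2.1 shows that (i) implies (ii) and (iii), and that (i) is preserved under comparability.

Conversely, let $u$ be a run of the flow. Then $\Psi(u(t))$ is integrable and decreases to $0$. Consider the run $u_T(t)=u(T+t-1)$, and let $\tilde x_T$ be the run of the scheme started at rest from $u(T)$ at $n=1$. Fix $j=k_0+1$. The block data of $u_T$ satisfy
$$\sum_{k\ge j}e_k\le2^j\Psi(u(T))+2\int_T^\infty\Psi(u(t))\,dt .$$
Apply (1) and (3) with $z=u(T)$ over the fixed initial period that precedes block $j$. Since each iterate is a convex combination of $y$-iterates, we obtain $\|y_j-\tilde y_j\|^2+\tilde e_j\le K\Psi(u(T))$.

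By Proposition 2.2, $\limsup_t\|u_T(t)-\tilde x_T(t)\|$ tends to zero as $T\to\infty$. If every $\tilde x_T$ converges strongly, then $u$ satisfies the Cauchy criterion. □

In particular, Baillon's function [10] is also a counterexample for the accelerated proximal method in (iii). A proximal step is a gradient step on the Moreau envelope, so that envelope is a smooth counterexample for the accelerated gradient method, for every $a>2$.

In the positive direction, suppose that $\Psi(-x)\le K\Psi(x)$ for all $x$. Then $\Psi$ is comparable to the even function $\Psi(x)+\Psi(-x)$, and Bruck's theorem [23] gives (i)–(iii).

### 4.3 Convex Feasibility

Let $C_1,\dots,C_M$ be closed convex sets with nonempty intersection, and let $P_1,\dots,P_M$ be the projections onto them. Hundal [24] showed that alternating projections may fail to converge in norm, and his example was adapted to averaged projections in [25]. The two failures always occur together.

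**Corollary 4.3** *Let $w_1,\dots,w_M>0$ have sum $1$. The iterates of $P_M\cdots P_1$ converge strongly from every point if and only if those of $\sum_iw_iP_i$ do. In particular, this property depends neither on the order of the sets nor on the weights.*

*Proof* Let $\Phi=0$, $b\equiv1$ and $\Psi=\frac12\sum_i\operatorname{dist}(\cdot,C_i)^2$. The averaged iteration is the gradient method with step $1$ for the comparable function $\frac12\sum_iw_i\operatorname{dist}(\cdot,C_i)^2$. It is therefore controlled by $(G_k)$.

For a single projection, put $\delta=\|x-P_ix\|$. Since $\langle x-P_ix,z-P_ix\rangle\le\delta\operatorname{dist}(z,C_i)$, we have
$$\|P_ix-z\|^2\le\|x-z\|^2-\tfrac12\delta^2+2\operatorname{dist}(z,C_i)^2 .$$
If $\delta_1,\dots,\delta_M$ are the step lengths in the sweep from $x^n$ to $x^{n+1}$, then $\operatorname{dist}(x^n,C_i)\le\delta_1+\dots+\delta_i$. Hence
$$\|x^{n+1}-z\|^2+M^{-2}\Psi(x^n)\le\|x^n-z\|^2+4\Psi(z).$$
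So the cyclic iteration is also controlled by $(G_k)$, with $t_n=n$, $y=x$ and $U=0$. This is the only property used in the proof of Theorem 2.1(ii). Both iterations are autonomous, so the starting index plays no role. □

## 5 Concluding Remarks

Under H₁–H₃, strong convergence of all runs of a diagonal method is determined by the order of magnitude of the functions $\Phi_++b(t)\Psi$. A sufficient condition or a counterexample found for one such method thus applies to all of them. The summability condition and the strict bound on the momentum are both needed for this conclusion.

The theorem does not decide which alternative holds for a given problem. Outside the autonomous setting of Sects. 4.2 and 4.3, it concerns runs with arbitrary starting times. Exponential growth of $\beta(t)$, which corresponds to $q=1$, is covered here only by Theorem 2.2, and its accelerated version is left open.
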